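# ON THE WIRING OF EXACT, DRIFT-TOLERANT K-WINNERS-TAKE-ALL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can hidden nodes reduce the number of connections that a symmetric continuous Hopfield network needs to find the K largest of N numbers? For tanh nodes and N ≥ 3 we prove that they cannot, provided the answer must be exact and must survive an arbitrarily small and brief drift of the common gain. Such a network needs N(N−1)/2 connections, and only networks of the K-Winners-Take-All form attain this number. If a single connection may be one-way, 2N+1 connections suffice.

## I - INTRODUCTION

The K-Winners-Take-All (KWTA) Network (Majani-88) is a symmetric Hopfield network (Hopfield-84) which finds the K largest of its N initial states, however close these are. It connects every pair of nodes. Its authors observe that a central summing element with negated feedback does the same work with O(N) connections. That circuit is not symmetric, and we ask whether any symmetric network can match it.

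We allow any number of hidden nodes, arbitrary weights and time constants, and any way of reading the answer from the final state. We require tanh nodes, exact answers, and tolerance of a slight drift of the gain. Under these conditions the KWTA Network is optimal, and a single one-way connection destroys the bound. For example, when N = 100 every such symmetric network has at least 4950 connections, while a network with one one-way connection needs only 201.

The closest earlier result known to us is the quadratic lower bound on the size of feedforward threshold circuits for Winner-Take-All (Maass-00). We share with it the idea of examining tied inputs. Sparse competitive networks built on inhibitory interneurons are well known (Ermentrout-92, Lynch-19, Betteti-25), and asymmetry is known to help selective amplification (Li-99). For convergent binary computations, on the other hand, symmetry costs only a constant factor in the number of nodes (Šíma-03).

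Section II states the problem and Section III prepares the study of equilibria. Section IV shows that tied inputs must evolve in synchrony, and Section V deduces the lower bound. Section VI gives the constructions. Section VII discusses the hypotheses.

## II - SELECTORS

A *network* on $n$ nodes is a system

$$C_v\frac{du_v}{dt}=-\lambda_vu_v+\sum_{w=1}^nT_{vw}\,g(u_w)+b_v,\qquad g(u)=\tanh(Gu), \tag{1}$$

with $C_v,\lambda_v>0$. It is *symmetric* if $T_{vw}=T_{wv}$ for all $v,w$. A *connection* is an unordered pair of distinct nodes with $T_{vw}\neq0$ or $T_{wv}\ne0$. Put $C=\operatorname{diag}(C_v)$, $R=\operatorname{diag}(\lambda_v/C_v)$ and $L=C^{-1}T$. Applying $g$ componentwise, (1) becomes

$$\dot u=F_G(u)=-Ru+Lg(u)+C^{-1}b .$$

Solutions exist for all real times and are bounded in forward time.

Throughout, $N\ge3$ and $1\le K\le N-1$. Nodes $1,\dots,N$ are *input nodes* and the others are *hidden*. On input $x\in\mathbb R^N$ the network starts at $z+\sum_kx_ke_k$. Here $e_k$ is the $k$-th unit vector, and $z$ is a fixed vector which vanishes on the input nodes. The *winners* of $x$ are the indices of its $K$ largest components.

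Given an open interval $J\subset(0,\infty)$ and a time $\tau>0$, a *schedule* is a step function $G(t)$ with values in $J$ which is constant for $t\ge\tau$. All nodes share this gain.

**Definition:** A network is a *selector* if there are $J$, $\tau$ and an open interval $I$ such that the following holds under every schedule. Every input in $I^N$ with distinct components gives a convergent trajectory, and two such inputs with different winners give different limits.

The intervals $I$, $J$ and the time $\tau$ may be as small as we please. The network need not be invariant under permutations of the inputs.

The KWTA Network has no hidden nodes. With $|a|<1$, $\alpha=1+a$, $\lambda=N-1+|a|$ and $C_0>0$, it reads

$$C_0\dot u_k=-\lambda u_k+\alpha g(u_k)-S,\qquad S=\sum_{l=1}^Ng(u_l)-(2K-N). \tag{2}$$

Section VI verifies that it is a selector.

## III - EQUILIBRIUM STATES

Call a gain *regular* if the Jacobian of $F_G$ is nonsingular at every equilibrium. To find regular gains we use the following theorem (Ax-71). If $r\ge1$ and the complex power series $\xi_1(s),\dots,\xi_r(s)$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

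**Theorem 1:** In any network (1), each gain $G>0$ has at most countably many equilibria, and all but countably many gains are regular.

**Proof of Theorem 1.**

Put $\xi=Gu$ and $\beta=1/G$. The singular equilibria form the real analytic set

$$\beta\lambda_v\xi_v=\sum_wT_{vw}\tanh\xi_w+b_v\ \ (\text{all }v),\qquad \det\big(\beta\operatorname{diag}(\lambda_v\cosh^2\xi_v)-T\big)=0 .$$

Nonsingular equilibria are isolated, so it suffices to show that this set is discrete. If it is not, the curve selection lemma gives a nonconstant analytic arc $(\xi(s),\beta(s))$ in it.

Let $\mathbb F=\mathbb C(e^{\xi_1},\dots,e^{\xi_n})$. The determinant is a polynomial in $\beta$ over $\mathbb F$ with nonzero leading coefficient. Hence $\beta$ is algebraic over $\mathbb F$, and by the first equations so is every $\xi_v$.

Let $r$ be the dimension of the rational span of the $\xi_v$ modulo constants. Then $\mathbb F$ has transcendence degree at most $r$, so Ax's theorem forces $r=0$. Thus $\xi$ is constant, $\mathbb F=\mathbb C$, and $\beta$ is constant, a contradiction. ∎

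Now let the network be symmetric. Orthogonality will refer to $\langle p,q\rangle=\sum_vC_vp_vq_v$, for which $L$ is self-adjoint. At a constant gain every trajectory approaches the set of equilibria (Hopfield-84). Its limit set is connected, so by Theorem 1 it converges.

At an equilibrium $u^*$ put $D=\operatorname{diag}(g'(u_v^*))$. The Jacobian is $A=LD-R$, and the form

$$Q(p,q)=\langle Dp,Aq\rangle=\langle Dp,LDq\rangle-\langle Dp,Rq\rangle$$

is symmetric. Thus $A$ is self-adjoint for the inner product $\langle Dp,q\rangle$. Its eigenvalues on an invariant subspace are all negative exactly when $Q$ is negative definite there. At a regular gain the equilibria are therefore hyperbolic, and they are finite in number.

The next lemma says that two parts of a network which do not inhibit each other cannot be stable in their sum and unstable in their difference.

**Lemma 1:** Let $U$ be a subspace, invariant under $D$ and $A$, on which $Q$ is negative definite. Let $c_1,c_2>0$, and suppose that

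$$0\ne q_1+q_2\in U,\qquad d=q_1/c_1-q_2/c_2\perp U,\qquad Q(q_1,q_2)\ge0 .$$

Then $Q(d,p)=0$ for all $p\in U$, and $Q(d,d)<0$.

**Proof of Lemma 1.**

For $p\in U$ we have $Q(d,p)=\langle d,DAp\rangle=0$. Taking $p=q_1+q_2$ gives $Q(q_k,p)=c_k\theta$ for $k=1,2$, where $\theta=Q(p,p)/(c_1+c_2)<0$. Hence $Q(q_k,q_k)=c_k\theta-Q(q_1,q_2)$, and

$$Q(d,d)=\theta\Big(\frac1{c_1}+\frac1{c_2}\Big)-Q(q_1,q_2)\Big(\frac1{c_1}+\frac1{c_2}\Big)^2<0.\qquad∎$$

## IV - TIED INPUTS

In Sections IV and V we fix a symmetric selector and a regular gain $G_0\in J$. All schedules considered will end at $G_0$.

A *tie of $\{i,j\}$* is an input in $I^N$ such that $x_i=x_j$, no other two components are equal, and exactly $K-1$ components exceed $x_i$. Raising $x_i$ slightly and raising $x_j$ slightly give different winners.

### IV-1. SYNCHRONY SPACES

A *synchrony space* is a subspace $U\subset\mathbb R^n$ defined by equations of the form $p_v=\pm p_w$, where $p_v=-p_v$ is allowed. These are the synchrony and anti-synchrony subspaces of coupled cell theory (Stewart-03, Nijholt-22). Such a space has a basis of *blocks*, which are vectors with entries $0,\pm1$ and disjoint supports. We call the supports its *classes*.

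Call $U$ *compatible* if

- $LU\subset U$ and $RU\subset U$;
- $F_G(z)\in U$ for all real $G$;
- the vector equal to $z$ on the classes of $U$, and to $0$ elsewhere, lies in $U$.

Since $g$ is odd, the last condition gives $g(z+p)-g(z)\in U$ for $p\in U$. The identity

$$F_G(z+p)=F_G(z)-Rp+L\big(g(z+p)-g(z)\big) \tag{3}$$

then shows that $z+U$ is invariant under every schedule. At an equilibrium in $z+U$, the matrix $D$ is constant on each class, because $g'$ is even. So $U$ is invariant under $D$ and $A$.

**Lemma 2:** Let $U$ be a compatible synchrony space containing $e_1,\dots,e_N$. No tie converges, under any schedule, to an equilibrium at which $Q$ is negative definite on $U$.

**Proof of Lemma 2.**

All initial states lie in $z+U$, and the equilibrium would be asymptotically stable within $z+U$. All inputs near the tie would then converge to it. These include inputs with different winners. ∎

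### IV-2. TIES FORCE SYNCHRONY

**Theorem 2:** For each pair $\{i,j\}$ of input nodes there is a compatible synchrony space $U_{ij}$ with the following properties.

(a) The vectors $e_i+e_j$ and $e_k$ ($k\le N$, $k\ne i,j$) are blocks of $U_{ij}$.

(b) Under some schedule, some tie of $\{i,j\}$ converges to an equilibrium $u^*\in z+U_{ij}$ at which $Q$ is negative definite on $U_{ij}$.

**Proof of Theorem 2.**

We treat the gain as a control. Step 2 uses the maximal rank argument of (Krener-74).

*Step 1: the space.* Choose a tie $x$ of $\{i,j\}$ with $\lambda_kx_k\ne b_k$ for all $k$. Choose it also so that the numbers $|x_k|$ are nonzero, differ from every $|z_v|$, and are distinct apart from $|x_i|=|x_j|$. Let $u^0$ be its initial state. Let $\mathcal R$ be the set of states reachable from $u^0$ in finite time, using step function gains with values in $J$.

Call a node $v$ *frozen* if $u_v$ is constant on $\mathcal R$. Define $U$ by two kinds of equations:

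- $p_v=0$, for each frozen node $v$;
- $p_v=\sigma p_w$, whenever $v,w$ are unfrozen, $\sigma=\pm1$, and $u_v=\sigma u_w$ throughout $\mathcal R$.

Then $\mathcal R\subset u^0+U$. So $F_G(u)\in U$ for $u\in\mathcal R$ and $G\in J$, and by analyticity for all real $G$.

Take $G=0$. Since $\lambda_kx_k\ne b_k$, no input node is frozen. Also $R(u-u')\in U$ for $u,u'\in\mathcal R$. As the nodes of a class are unfrozen, $R$ is constant on each class, and $RU\subset U$.

By the choice of $x$, each $e_k$ with $k\neq i,j$ is a block. Either $e_i+e_j$ is a block, or both $e_i$ and $e_j$ are. In either case $u^0-z\in U$. The restriction of $u^0$ to the classes lies in $U$, and hence so does that of $z$.

*Step 2: a manifold of reachable states.* For a sequence $\Gamma=(G_1,\dots,G_m)$ in $J$, let $\Phi_\Gamma(s)$ be the state reached from $u^0$ by applying $G_1,\dots,G_m$ for durations $s_1,\dots,s_m$. The map $\Phi_\Gamma$ is analytic on $\mathbb R^m$. It is a restriction of $\Phi_{\Gamma'}$ whenever $\Gamma$ is a subsequence of $\Gamma'$.

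Let $\nu$ be the largest rank of the differential of any $\Phi_\Gamma$ at any point. Only finitely many relations $u_v=\pm u_w$ exist. By concatenating sequences we find one $\Gamma$ which attains rank $\nu$, and which violates somewhere each relation that does not hold throughout $\mathcal R$.

By analyticity, the rank is $\nu$ and all these relations fail on an open dense set of durations. Take a small open subset of it on which all $s_l>0$ and $\sum s_l<\tau$. By the constant rank theorem its image is a $\nu$-dimensional submanifold $M\subset\mathcal R$. Write $M_u$ for the tangent space at $u$.

Appending a gain $G\in J$ with duration $0$ cannot raise the rank. Hence $F_G(u)\in M_u$ for $u\in M$ and $G\in J$, and therefore for all real $G$. Expand in powers of $G$. All odd Taylor coefficients of tanh are nonzero, so $L\psi(u)\in M_u$ for every odd polynomial $\psi$, applied componentwise.

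At $u\in M$, the value $|u_v|$ on a class is nonzero and is taken at no node outside that class. So every block equals $\psi(u)$ for some odd polynomial $\psi$, and

$$LU\subset M_u\subset U\qquad\text{for all }u\in M. \tag{4}$$

Now (3), with $p=u^0-z$, gives $F_G(z)\in U$. Thus $U$ is compatible.

*Step 3: a stable limit.* Let $\phi_t$ be the flow of $F_{G_0}$. For each equilibrium take a compact, positively invariant local stable manifold. Every trajectory from $M$ lies in one of these at some integer time. By Baire's theorem, some $\phi_m$ maps a nonempty open part of $M$ into the local stable manifold $W$ of a single equilibrium $u^*$. Take $u$ in this part. Since $u$ is reached from $u^0$ before time $\tau$, some schedule takes the tie $x$ to $u^*$, and $u^*\in z+U$.

Let $p\in LU$. The field $F_{G_0}$ is tangent to $M$, so (4) gives $\phi_t'(u)^{-1}p\in M_u$ for small $|t|$. By analyticity this holds for all $t$. Hence $p$ is tangent to $W$ at $\phi_t(u)$ for all large $t$. Letting $t\to\infty$, we find that $LU$ lies in the stable subspace of $A$ at $u^*$.

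Suppose that $0\neq q\in U$ and $Aq=\mu q$ with $\mu>0$. Then $LDq\in LU$ lies in the stable subspace, which is orthogonal to $q$ for the inner product $\langle D\cdot,\cdot\rangle$. This gives

$$0=\langle Dq,LDq\rangle=\langle Dq,(R+\mu)q\rangle>0,$$

which is impossible. Zero is not an eigenvalue either, so $Q$ is negative definite on $U$.

By Lemma 2, $e_i$ and $e_j$ cannot both be blocks. Hence $e_i+e_j$ is a block, and we take $U_{ij}=U$. ∎

## V - THE LOWER BOUND

**Theorem 3:** Every symmetric selector has at least $\binom N2$ connections. If it has exactly $\binom N2$, then no hidden node has a connection, and the input nodes obey

$$\dot u_k=-\rho u_k+\alpha' g(u_k)-\kappa\sum_{l=1}^NC_l\,g(u_l)+b' \tag{5}$$

for constants $\rho,\kappa>0$ and $\alpha',b'$ which do not depend on $k$.

When the capacitances are equal, (5) is the KWTA Network (2) with free coefficients.

We prove Theorem 3 through three further lemmas. They show that a sparser network would act as N modules which communicate only through a common hub. Lemma 1 will then show that such modules cannot break a tie.

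### V-1. BALANCED FAMILIES

Let $U_0$ be the intersection of all the $U_{ij}$, and call its classes *types*. Each type is a union of classes of every $U_{ij}$, and it follows that $U_0$ is compatible. By Theorem 2(a), the input nodes form one type.

Replacing $u_v$ by $-u_v$ at a hidden node preserves symmetry, the connections, and the form of (1). We may therefore assume that the block of each type $X$ is its indicator $1_X$.

Put $c_k=C_k/(C_1+\dots+C_N)$ and $c=(c_1,\dots,c_N)$. Call a family $y=(y_1,\dots,y_N)$ of vectors in $\mathbb R^n$ *balanced* if, for every pair $\{i,j\}$,

$$y_k\in U_{ij}\ \ (k\ne i,j),\qquad y_i+y_j\in U_{ij},\qquad y_i/c_i-y_j/c_j\perp U_{ij}.$$

The family $(e_k)$ is balanced. Restricting a balanced family to a type keeps it balanced. So does applying $L$, because $L$ is self-adjoint. The sum of a balanced family lies in $U_0$.

The *row* of a node $w$ is $y(w)=(y_1(w),\dots,y_N(w))$. We write $\delta_k$ for the unit vectors of $\mathbb R^N$.

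**Lemma 3:** Let $y$ be balanced, let $w$ lie in a class $B$ of $U_{ij}$, and suppose that $y_i(w)/c_i\ne y_j(w)/c_j$. Then there are a node $w'\in B\setminus\{w\}$, a sign $\sigma$ and a number $s\ne0$ such that

$$\sigma y(w')=y(w)+s(\delta_i-\delta_j),$$

and $y(w')$ is not a multiple of $c$.

**Proof of Lemma 3.**

Let $\sigma_v$ be the entries of the block of $B$, with $\sigma_w=1$. The vectors $\sigma_vy(v)$, $v\in B$, agree outside coordinates $i,j$, and they have the same sum of these two coordinates. Moreover,

$$\sum_{v\in B}C_v\sigma_v\big(y_i(v)/c_i-y_j(v)/c_j\big)=0 .$$

The term at $w$ is nonzero, so the term at some $w'$ has the opposite sign. This node has the stated properties. ∎

We shall often have $y_i(w)\neq0=y_j(w)$. In that case $w$ lies in a class of $U_{ij}$, because $y_i+y_j\in U_{ij}$, and Lemma 3 gives $y_j(w')\ne0$.

**Lemma 4:** Let $y$ and $y'$ be balanced. If the componentwise product $y_ky'_l$ is nonzero for one pair $k\ne l$, then it is nonzero for every such pair.

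**Proof of Lemma 4.**

Let $y_k(w)y_l'(w)\ne0$, and let $m\ne k,l$. If $y_m(w)=0$, Lemma 3 for $\{k,m\}$ gives a node $w'$ with $y_m(w')\ne0$. Since $y'_l\in U_{km}$, we also have $y'_l(w')=\pm y_l'(w)\neq0$. So in every case $y_my_l'\ne0$. In the same way $y_ky_m'\ne0$. As $N\ge3$, these two moves connect all ordered pairs. ∎

### V-2. SPARSE NETWORKS

A *splitting* of a type $X$ is a partition $X=X_1\cup\dots\cup X_N$ such that $(1_{X_k})$ is balanced. Orthogonality to $1_X$ shows that $\langle1_{X_k},1_X\rangle$ is proportional to $c_k$, so every part is nonempty. The input type has the splitting $X_k=\{k\}$.

Call a type *split* if it is the input type, or if it has a splitting and each of its nodes is connected to some node outside it.

**Lemma 5:** Suppose that there are at most $\binom N2$ connections and that some two input nodes are not connected. Then each split type $X$ has exactly one splitting, and

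$$L1_{X_k}=\sum_{Y\text{ split}}\beta_{YX}1_{Y_k}+c_kh_X\qquad(k=1,\dots,N), \tag{6}$$

where the $\beta_{YX}$ are numbers and $h_X\in U_0$ vanishes on all split types.

**Proof of Lemma 5.**

By hypothesis, a split type $X$ has at most $\binom N2$ nodes and fewer than $\binom N2$ internal connections. If it had two different splittings, Lemma 4 would make every $X_k\cap X_l'$ with $k\ne l$ nonempty. That requires $N(N-1)$ nodes, so the splitting is unique.

Put $y_k=L1_{X_k}$. This family is balanced. If $w\notin X_k$ and $y_k(w)\ne0$, then $w$ is connected to a node of $X_k$.

*Rows inside $X$.* If $w\in X_k$, then $y(w)$ is a multiple of $\delta_k$. Otherwise Lemma 4, applied to $(1_{X_k})$ and $y$, would give a connection between every two parts of $X$.

*Rows outside $X$.* Call $w\notin X$ *bad* if $y(w)$ is a multiple neither of $c$ nor of any $\delta_k$. We show that no node is bad. The number of connections is at least the total number of nonzero entries in the rows outside $X$. Note also that Lemma 3 never leads from outside $X$ into $X$.

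Suppose that bad nodes exist. Choose one, $w$, whose row has a support $\Sigma$ of the largest size $m$. Then $m\ge2$.

First let $m\le N-1$. For $i\in\Sigma$ and $j\notin\Sigma$, Lemma 3 gives a bad node whose row is nonzero on $(\Sigma\setminus\{i\})\cup\{j\}$. By maximality, this set is its support. Repeating the exchange, we obtain every $m$-subset as a support. There are then at least $m\binom Nm\ge N(N-1)$ connections, which is too many.

Now let $m=N$. The ratios $y_k(w)/c_k$ are not all equal. Choose $i$ whose ratio occurs least often, so that at least $N/2$ indices $j$ have a different ratio. For each such $j$, the node $w$ lies in a class of $U_{ij}$, since $y_k(w)\ne0$ for $k\neq i,j$. Lemma 3 gives a node $w_j\ne w$ with

$$\sigma_jy(w_j)=y(w)+s_j(\delta_i-\delta_j),\qquad s_j\ne0 .$$

Each of these rows has at least $N-2$ nonzero entries.

If $N\ge4$, the nodes $w_j$ are distinct. Indeed, if $w_j=w_{j'}$ with $j\neq j'$, then a coordinate outside $\{i,j,j'\}$ gives $\sigma_j=\sigma_{j'}$, and coordinate $j$ gives $s_j=0$. So there are at least $N+\frac N2(N-2)>\binom N2$ connections. If $N=3$, then $w$ and one $w_j$ already give $4>\binom32$ connections. Thus no node is bad.

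*Assembling the rows.* Every row is now $\beta c$ or $\beta\delta_k$, where $\beta$ is the entry of $\sum_ky_k=L1_X\in U_0$ at that node. So the rows vanish outside the types, and $\beta$ is constant on each type $Y$.

Let $\beta\ne0$ on $Y$. For $k\ne i,j$, the vector $y_k$ is constant on each class of $U_{ij}$ in $Y$, and $\beta c_k\notin\{0,\beta\}$. So the nodes of $Y$ with row $\beta c$ form a union of classes of every $U_{ij}$. The indicator of this set lies in $U_0$, so the set is either empty or all of $Y$.

If it is empty, then $y_k=\beta1_{Y_k}$ on $Y$ for a partition $(Y_k)$, which is a splitting. Either $Y=X$ or every node of $Y$ is connected to $X$. So $Y$ is split, and $(Y_k)$ is its unique splitting.

If it is all of $Y$, then $Y\ne X$, and every node of $Y$ has at least $N$ connections to $X$. Hence $|Y|<N$, and $Y$ is not split. This proves (6). ∎

**Proof of Theorem 3.**

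Suppose that there are at most $\binom N2$ connections. Let $u^*$ be the equilibrium given by Theorem 2(b) for the pair $\{1,2\}$.

Assume first that some two input nodes are not connected. Let $U'$ be spanned by $U_0$ and the vectors $1_{X_k}$, for all split types $X$. This is a synchrony space containing $e_1,\dots,e_N$. It is compatible by (6) and the compatibility of $U_0$. Hence $u^*\in z+U'$, and $D$ is constant on each $X_k$.

Every vector of $U'$ has the form $p+d$, where $p\in U_{12}$ and

$$d=q_1/c_1-q_2/c_2,\qquad q_k=\sum_{X\text{ split}}\gamma_X1_{X_k},$$

for some numbers $\gamma_X$. Here $q_1+q_2\in U_{12}$ and $d\perp U_{12}$. By (6), $LDq_2$ vanishes on every $X_1$. Since $q_1$ and $q_2$ have disjoint supports, $Q(q_1,q_2)=0$. Lemma 1 now shows that $Q$ is negative definite on $U'$, contradicting Lemma 2.

So all pairs of input nodes are connected, and there is no other connection. It remains to derive (5). All indices below are input nodes.

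Since $Le_k\in U_{ij}$ for $k\ne i,j$, the entries $L_{ik}$ with $i\ne k$ have a common value $\ell_k$. Symmetry gives $C_i\ell_k=C_k\ell_i$, so $\ell_k=-\kappa C_k$ for some $\kappa$. Since $L(e_i+e_j)\in U_{ij}$, the difference $\alpha'=L_{kk}-\ell_k$ does not depend on $k$. Since $RU_0\subset U_0$ and $F_0(z)\in U_0$, neither do $\rho=\lambda_k/C_k$ and $b'=b_k/C_k$.

Finally, suppose that $\kappa\le0$. Then $Q(e_1,e_2)\ge0$. By Lemma 1, $Q$ is negative definite on $U_{12}+\mathbb Re_1$. This synchrony space contains all the $e_k$, and it is compatible because no hidden node is connected to an input node. This contradicts Lemma 2, so $\kappa>0$. ∎

## VI - CONSTRUCTIONS

Keep the notation of (2). Add two hidden nodes, a sensor $\mathrm s$ and a relay $\mathrm r$, and let

$$\begin{aligned}C_0\dot u_k&=-\lambda u_k+\alpha g(u_k)+g(u_{\rm s})-4g(u_{\rm r}),\\ \varepsilon\dot u_{\rm s}&=-u_{\rm s}+S,\\ \varepsilon\dot u_{\rm r}&=-u_{\rm r}-4S+20N\,g(u_{\rm s}).\end{aligned}\tag{7}$$

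This is a network of the form (1) with $2N+1$ connections. We have $T_{k\mathrm s}=T_{\mathrm sk}=1$ and $T_{k\mathrm r}=T_{\mathrm rk}=-4$. The only asymmetry is $T_{\rm rs}=20N$, $T_{\rm sr}=0$.

**Theorem 4:** Let $J$ be a bounded open interval of gains greater than $N\lambda/(\alpha(1-|a|))$. Both the network (2) and, for small enough $\varepsilon>0$, the network (7) are selectors. Under every schedule, every input with distinct components converges to a state which is positive at the winners and negative at the other input nodes.

For (2) this is essentially Theorem 7 of (Majani-88). We include the proof because our definition lets the gain vary.

**Proof of Theorem 4.**

In both networks, $C_0\dot u_k=-\lambda u_k+\alpha g(u_k)-\eta(t)$ for a signal $\eta$ common to all input nodes. At equilibrium $\eta=h(S)$, where $h(S)=S$ for (2) and

$$h(S)=4g\big(20Ng(S)-4S\big)-g(S)$$

for (7). We always have $|S|\le2N$ and $G>1$. For $0\le S\le2N$, concavity gives $g(S)\ge S/(4N)$, so in (7) we have $h(S)\ge3g(S)\geq 3\tanh S$. In both networks, therefore, $h$ is odd and

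$$h(S)\ge\min(S,2)\qquad(0\le S\le2N). \tag{8}$$

*Convergence.* For (2) this follows from Section III. For (7), consider times after $\tau$, and put

$$d=\big(20NG(u_{\rm s}-S),\ \ u_{\rm r}-20Ng(S)+4S\big),\qquad P^2=\sum_kg'(u_k)\dot u_k^2,$$

$$E=\sum_k\Big(\lambda\int_0^{u_k}\xi g'(\xi)\,d\xi-\frac\alpha2g(u_k)^2\Big)+\int_0^Sh(\xi)\,d\xi .$$

Direct differentiation gives

$$\dot E=-C_0P^2+\dot S\,(h(S)-\eta),$$

$$\varepsilon\dot d_1=-d_1-20NG\,\varepsilon\dot S,\qquad \varepsilon\dot d_2=-d_2+20N\big(g(u_{\rm s})-g(S)\big)-\big(20Ng'(S)-4\big)\varepsilon\dot S .$$

We have $|\dot S|\le\sqrt{NG}\,P$, $\ |h(S)-\eta|\le5G|d|$, and $20N|g(u_{\rm s})-g(S)|\le|d_1|$. Hence

$$\frac{d}{dt}\Big(E+\frac{|d|^2}2\Big)\le-C_0P^2+\omega P|d|-\frac{|d|^2}{2\varepsilon},$$

where $\omega$ depends only on $N$ and $J$. For small $\varepsilon$ the right side is negative unless $P=0$ and $d=0$, that is, unless the state is an equilibrium. LaSalle's principle and Theorem 1 give convergence to a single equilibrium $u^*$.

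*The limit.* Let $x_1>\dots>x_N$. Each difference $\Delta=u_k-u_l$ satisfies $C_0\dot\Delta=(\alpha g'(\xi)-\lambda)\Delta$, where $\xi(t)$ lies between $u_k$ and $u_l$. So the order of the input nodes is preserved.

At the final gain, define $\theta>0$ by $\alpha g'(\theta)=\lambda$. At most one input node converges to a point of $(-\theta,\theta)$, since the difference of two such nodes would grow exponentially. Put $\mu=\lambda/(\alpha G)$. Then $g(\theta)=\sqrt{1-\mu}\ge1-\mu$, and $N\mu<1-|a|$.

Suppose that $u^*_{K+1}\ge0$. Then $u_1^*,\dots,u_K^*\ge\theta$, and so

$$S\ge1-K\mu+g(u^*_{K+1})>|a|+g(u^*_{K+1})\ge\alpha g(u^*_{K+1}).$$

Since $\alpha<2$, (8) gives $h(S)>\alpha g(u^*_{K+1})$. This contradicts the equilibrium equation $h(S)=\alpha g(u^*_{K+1})-\lambda u^*_{K+1}$. So $u^*_{K+1}<0$. Replacing $u$ by $-u$ and $K$ by $N-K$ gives $u_K^*>0$. ∎

## VII - DISCUSSION

Tolerance of drift is a modest demand on a circuit, whose gain varies with temperature and is sometimes varied on purpose (Hopfield-85). Jumps in the gain are not essential. The failure described in Lemma 2 persists when a step schedule is replaced by a smooth one close to it in $L^1$.

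The lower bound also holds at a constant regular gain, if instead the hidden nodes cannot be initialized with perfect accuracy.

**Theorem 5:** Run a symmetric network at a constant regular gain. Let $I$ be an open interval and $O$ a nonempty open set of hidden states. Suppose that any two initial states in $I^N\times O$, each with distinct input components, have different limits whenever they have different winners. Then $T_{ij}<0$ for all pairs of distinct input nodes.

**Proof of Theorem 5.**

The initial states whose inputs are ties of $\{i,j\}$ form an open subset of the hyperplane $H=\{u_i=u_j\}$. As in Step 3 of Theorem 2, some $\phi_m$ maps a nonempty open part $M$ of it into the local stable manifold $W$ of one equilibrium $u^*$. By hypothesis $u^*$ is not asymptotically stable. So $W$ has dimension $n-1$, and $\phi_m(M)$ is open in $W$.

The vector field is therefore tangent to $H$ on $M$, and by analyticity on all of $H$. It follows that $u^*\in H$ and that $H$ is the stable subspace at $u^*$. Also $DH\subset H$, because $u_i^*=u_j^*$. If $T_{ij}\ge0$, then Lemma 1, applied to $U=H$, $q_1=e_i$, $q_2=e_j$, $c_1=C_i$ and $c_2=C_j$, makes $Q$ negative definite on $\mathbb R^n$. This is a contradiction. ∎

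We have not settled the case of a network which relies both on a perfectly constant gain and on a perfect initialization of its hidden nodes. Our bounds also say nothing about networks which may err when the $K$-th and $(K+1)$-th largest inputs are close, or about piecewise linear sigmoids.

The lower bound uses only that, for every pair of inputs, the answer changes across an open set of ties. It therefore applies, under the same hypotheses, to sorting and to locating the median.

## VIII - CONCLUSION

Among symmetric tanh networks which select exactly and tolerate a slight drift of the gain, the KWTA Network has the fewest possible connections, and hidden nodes give no saving. A symmetric hub can drive competing nodes together, but it cannot make their difference unstable while their sum is stable. One one-way connection removes this obstacle and lowers the count from N(N−1)/2 to 2N+1.
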